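# The Shoelace TSP: what happens when an eyelet tears

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criss-cross lacing solves the bipartite travelling salesman problem (BTSP) on the relaxed Monge matrices known as *very old shoes*. We ask how hard the problem becomes when some eyelets of such a shoe are torn out. Losing just the bottom pair makes it strongly NP-hard. With this pair missing, it is NP-hard even for shoes in Euclidean 3-space. We then classify all sets of torn eyelets by an explicit binomial coefficient $\Lambda$. The problem can be solved in time polynomial in $\Lambda$ and the input size. Conversely, every 3-SAT formula with at most $c\log\Lambda$ clauses can be encoded with the same eyelets torn, where $c>0$ is an absolute constant.

**Keywords:** Bipartite travelling salesman problem, shoelace problem, relaxed Monge matrix, deletion of cities, NP-hardness, exponential time hypothesis.

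## 1 Introduction

An instance of the BTSP consists of blue cities $b_1,\dots,b_k$, white cities $w_1,\dots,w_k$ and a $k\times k$ matrix $A=(a_{ij})$. The entry $a_{ij}$ is the length of the edge $b_iw_j$, which we identify with the cell $(i,j)$. A *tour* is a Hamiltonian cycle that alternates colours, and we seek a tour $T$ of minimum length $A(T)$. The cities $b_i$ and $w_i$ lie on *level* $i$.

Call $(i,j)$ a *Monge cell* if

$$a_{ij}+a_{st}\le a_{it}+a_{sj}\qquad\text{for all } s>i,\ t>j. \tag{1}$$

The *pivots* are the cell $(1,1)$ and the cells $(p,p+1)$ and $(p+1,p)$ for $1\le p<k$. They form the two *chains* $b_1w_2b_3\dots$ and $w_1b_2w_3\dots$, joined at the bottom. Together with $(k,k)$ they form the criss-cross tour.

Halton [8] proved that this tour is optimal for equally spaced eyelets on two parallel lines. Misiurewicz [12] extended the result to matrices in which all cells are Monge cells. Deineko and Woeginger [5] showed that it suffices for the pivots to be Monge cells, and we call such a matrix *very old*. Further solvable cases were found by García and Tejel [6], for instance points in convex position, and by Deineko, Klinz and Woeginger [3], whose relaxed Van der Veen matrices amount to a single chain of Monge cells.

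Misiurewicz's conditions and convex position both survive the deletion of cities. The conditions for very old shoes do not, and this suggests the following question.

> A very old shoe loses some eyelets, equally many on each side. How hard is it to find a shortest lacing of the remaining ones?

Formally, a *damage* $D$ is a set of $d$ blue and $d$ white *torn* cities, where $1\le d\le k-2$. The other cities are the *survivors*. In the problem BTSP$(D)$ we are given a very old matrix and seek a shortest tour through the survivors.

We know of no earlier work on this question. The master tour problem [4] asks when one tour stays optimal under all deletions. Reoptimization [1] concerns local changes to an arbitrary instance whose optimal tour is supplied. The hardness proof in [3] puts arbitrary data into all blue–white distances, which conditions (1) do not allow here.

In Section 2 we show that tearing $b_1$ and $w_1$ makes the problem strongly NP-hard, and NP-hard for Euclidean distances in $\mathbb R^3$. In Section 3 we give an algorithm and a matching reduction for every damage. Logarithms are to base 2.

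## 2 Hard cases with a single torn pair

Adding a constant to a row or column changes neither the Monge cells nor the ranking of the tours. We first describe a way of turning pivots into Monge cells.

Let $F\subseteq H$ be sets of edges between survivors. A tour $T$ *conforms* if $F\subseteq T\subseteq H$. A pivot $(i,j)$ is *covered* if one of the following holds:

- (α) $b_i$ or $w_j$ is torn, or $b_iw_j\in F$;
- (β) $b_i$ has no $H$-neighbour above level $j$;
- (γ) $w_j$ has no $H$-neighbour above level $i$.

**Lemma 2.1** *Let $A$ be an integer matrix with entries of absolute value at most $K$. Suppose that the pivots with $\min(i,j)\le q$ are covered and that all other pivots are Monge cells. Then one can compute in polynomial time a very old integer matrix $A'$, with entries of absolute value at most $5^{2q+1}K$, and a number $\kappa$, such that $A'(T)\ge A(T)-\kappa$ for every tour $T$ of the survivors. Equality holds for conforming tours.*

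*Proof.* Treat the at most $2q+1$ pivots with $\min(i,j)\le q$ in order of non-increasing $i+j$. According to the first of (α), (β), (γ) that applies, let $R$ be

$$\{(i,j)\},\qquad \{(i,t):t\le j\}\qquad\text{or}\qquad\{(s,j):s\le i\}.$$

Subtract four times the current largest absolute entry from every cell of $R$. Of the four cells in (1), only $(i,j)$ lies in $R$, so $(i,j)$ becomes a Monge cell.

The inequalities of a pivot $(i',j')$ with $i'>i$ or $j'>j$ involve no cell of $R$. Hence the pivots treated earlier, and those above level $q$, remain Monge cells. Finally, a tour can use at most one cell of $R$ in case (α), none if a city of the pivot is torn, and at most two in cases (β) and (γ). A conforming tour attains this bound. ∎

**Theorem 2.2** *BTSP$(\{b_1,w_1\})$ is strongly NP-hard. It is NP-hard for integer matrices with entries of absolute value $O(k^2)$.*

*Proof.* Let $\Gamma$ be a bipartite graph with $m+1$ blue and $m+1$ white vertices, a blue vertex $x_0$ and a white vertex $y_0$. Deciding whether $\Gamma$ has a Hamiltonian path from $x_0$ to $y_0$ is NP-complete. (Take an instance of the Hamiltonian cycle problem in bipartite graphs [7], duplicate a blue vertex $x_0$, and attach a leaf $y_0$ to the copy.)

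*The cities.* Put $n=2m+1$. Above levels 1, 2, 3 come $n$ *blocks* of six levels each, and then $2m+1$ *upper* levels.

The upper levels numbered $1,3,\dots,2m-1$ hold the vertices of $\Gamma-\{x_0,y_0\}$. The other upper levels hold the *anchors* $e_0,\dots,e_n$. The anchors alternate in colour, $e_0$ is white, and the blue anchor $e_n$ lies on the top level. The cities $e_n$ and $w_2$ represent $x_0$ and $y_0$. Thus no two cities representing vertices of $\Gamma$ lie on consecutive levels.

In block $g$, the two chains pass upwards through cities $u_1,\dots,u_6$ and $v_1,\dots,v_6$. We name them so that $u_1$ has the colour of $e_{g-1}$. The chain through $v_6$ then continues with the city $u_1$ of block $g+1$, if that block exists.

Let $G$ consist of the following edges:

1. the path $w_2b_3w_3b_2e_0$, and the edges from $w_2$ to the blue vertices of $\Gamma-\{x_0,y_0\}$;
2. all pivots $(i,j)$ with $i,j\ge4$, and all edges between upper cities;
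3. in each block, the edges $u_3v_3,\ u_1u_6,\ u_3u_6,\ v_1v_6,\ v_3v_6$;
4. for $g\ge1$, the edges from $e_g$ to the cities $v_4$ and $v_6$ of block $g$;
5. for $g<n$, the edges from $e_g$ to all block cities of the opposite colour, from the second level of block $g+1$ upwards.

Let $A^0$ be $0$ on $G$ and $1$ elsewhere.

*The pivots with $i,j\ge4$ are Monge cells of $A^0$.* Let $xx'$ be such a pivot, with $x'$ one level above $x$. Suppose that $xt,sx'\in G$, where $t$ lies above $x'$ and $s$ lies above $x$. We must show that $st\in G$. This is clear if $s$ and $t$ are both upper cities. Otherwise $x$ is a block city, and one of two cases applies.

- The city $t$ is an anchor $e_g$, and $s$ is a block city. If $xt$ is of type 5, then so is $st$. If $x$ is the city $v_4$ of block $g$, then $s=v_6$. If $x$ is the city $v_6$ of block $g$, then $s$ is the city $u_2$ or $u_6$ of block $g+1$. In each case $st\in G$.
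- We have $t=u_6$ and $x\in\{u_1,u_3\}$, or the same with $v$ in place of $u$. Then $s$ is $u_3$, $u_5$, or an anchor adjacent to $u_2$ or $u_4$. All of these are adjacent to $u_6$, and the same argument works for $v$.

*The tours in $G$.* Let $T\subseteq G$ be a tour. The cities $b_2,b_3,w_3$ have degree two in $G$, so $T$ contains $w_2b_3w_3b_2e_0$. Assume inductively that $T$ contains a path from $w_2$ to $e_{g-1}$ through levels 2 and 3, the first $g-1$ blocks and the anchors $e_0,\dots,e_{g-1}$. Its inner cities are *saturated*, that is, both of their tour edges are known.

In block $g$, each of $u_1,u_5,v_1,v_2$ now has only two available neighbours. This forces the paths $u_2u_1u_6u_5u_4$ and $v_6v_1v_2v_3$. The city $u_3$ cannot be joined to both $u_2$ and $u_4$, since that would close a 6-cycle. So it is joined to $v_3$ and to exactly one of $u_2,u_4$. The other one of these must be joined to $e_{g-1}$.

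Now $v_3$ and $e_{g-1}$ are saturated, which forces the path $e_gv_4v_5v_6$. Hence $T$ continues along

$$e_{g-1}\;\;u_2u_1u_6u_5u_4\;\;u_3v_3v_2v_1v_6v_5v_4\;\;e_g,$$

possibly with the segment $u_2\dots u_4$ reversed. Both routes lie in $G$.

The tours in $G$ therefore consist of a path from $w_2$ to $e_n$, with an independent choice of route in each block, and an arbitrary alternating path back through the vertices of $\Gamma-\{x_0,y_0\}$. The return path contains no pivot.

*The matrix.* Let $A^1$ be $i+j-2k$ on the pivots with $i,j\ge4$. Let it be $1$ on pairs that represent non-adjacent vertices of $\Gamma$, and $0$ elsewhere.

These pivots are Monge cells of $A^1$. Indeed, the left side of (1) is at most $i+j-2k+1$. At most one cell on the right side is a pivot, so the right side is at least $i+j-2k+2$.

For $A=8k^2A^0+A^1$, every shortest tour lies in $G$. The length of a tour in $G$ with the best route in each block is a known constant plus the number of non-edges of $\Gamma$ on its return path.

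Finally, take $H=G$ and $F=\{b_2w_3,b_3w_2\}$. All tours in $G$ conform. The pivots $(1,1),(1,2),(2,1),(2,3),(3,2)$ satisfy (α), the pivot $(3,4)$ satisfies (β), and $(4,3)$ satisfies (γ). Lemma 2.1 with $q=3$ gives a very old matrix with entries $O(k^2)$ whose optimum reveals whether the Hamiltonian path exists. ∎

In [5] the very old matrices are described by $2(k-1)(k-2)+1$ inequalities, the first of which is $a_{11}+a_{22}\le a_{12}+a_{21}$. The surviving submatrix in Theorem 2.2 satisfies all the others. So dropping this one inequality turns a problem with a fixed optimal tour into a strongly NP-hard problem.

Hardness also occurs for shoes that can be built in space. We use Sarvanov's theorem [13]: given integers $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_m$, it is NP-hard to find a cyclic permutation $\pi$ that minimizes $\sum_g\alpha_g\beta_{\pi(g)}$.

**Theorem 2.3** *BTSP$(\{b_1,w_1\})$ is NP-hard even if all $2k$ cities are integer points in $\mathbb R^3$ and the very old matrix consists of their Euclidean distances.*

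*Proof.* Take an instance of Sarvanov's problem with $m\ge2$. Put $k=2m+1$ and name the levels $E_0,O_1,E_1,\dots,O_m,E_m$ from the bottom up, so that $E_0$ is torn.

*A model matrix.* Let $z_g=10^{-g}$ and $\gamma=z_m^2/100$. Define a symmetric matrix $S$ by

$$S(O_g,O_h)=0,\qquad S(O_g,E_h)=(z_g-z_h)^2,\qquad S(E_g,E_h)=(z_g-z_h)^2+\tfrac34(z_g^2+z_h^2).$$

We bound the slack in (1) in units of $z_g^2$. All entries are non-negative, and those with both indices larger than $g$ are at most $0.02$. For $h>g$ we have $0.81\le(z_g-z_h)^2<1$, and the lower bound improves to $0.98$ for $h\ge g+2$.

- For the pivot $(E_0,E_0)$, with $g=0$, the slack is at least $2\cdot0.81-1.5-0.02=0.1$.
- For $(E_g,O_{g+1})$, all later entries of row $E_g$ are at least $0.98$. The slack is at least $0.98-0.81-0.02$.
- For $(O_g,E_g)$ and a row $s$ above $E_g$, the slack is at least $0.81-0.02$. For $s=E_g$ it is at least $0.5$ if $t=O_h$, and at least $0.74$ if $t=E_h$.

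By symmetry, all pivots satisfy (1) with slack at least $10\gamma$.

Let $F$ consist of the cells $(O_g,E_g)$, $(E_g,E_g)$ and $(E_g,O_g)$ for $g\ge1$. Subtract $0.78z_g^2$ from row $E_g$ and from column $E_g$. The cells of $F$ become at most $-6\gamma$, the cells $(O_g,O_h)$ remain $0$, and all other surviving cells are positive.

The set $F$ forms $m$ paths, each joining the two cities of a level $O_g$. So the tours containing $F$ correspond to the cyclic permutations of $\{1,\dots,m\}$. They all have the same length, and every other tour is longer by at least $6\gamma$.

Put $\eta=\gamma/(2m\max|\alpha_g\beta_h|)$, where we may assume that the maximum is nonzero. Obtain $S'$ from $S$ by adding $\eta\alpha_g\beta_h$ to each cell $(O_g,O_h)$. This changes every tour length by at most $\gamma$. Any matrix whose entries are within $\eta/(16m)$ of those of $S'$ is therefore very old, and its shortest tours solve Sarvanov's instance. It remains to realize such a matrix, up to scaling and row and column constants.

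*The points.* For a small rational $\delta>0$, put $\lambda=\delta+1/\delta$ and consider the following trapezoid in the horizontal plane.

| Corner | blue $O$ | white $O$ | blue $E$ | white $E$ |
|:--|:-:|:-:|:-:|:-:|
| Position | $(\delta,1)$ | $(1/\delta,-1)$ | $(-1/\delta,-1)$ | $(-\delta,1)$ |
| $\theta$ for index $g$ | $4\delta z_g$ | $2z_g/(\delta\lambda)$ | $2\lambda z_g$ | $z_g$ |
| $\zeta$ for index $g$ | $\eta\alpha_g$ | $-\lambda\beta_g$ | $0$ | $0$ |

Its sides join blue corners to white corners, and all of them touch the unit circle. The sides of types (blue, white) $=(O,E),(E,O),(E,E),(O,O)$ have lengths $2\delta,\ 2/\delta,\ \lambda,\ \lambda$, respectively.

Place a city whose corner is $P$ at the point

$$X=(1+\varepsilon\theta)P+\varepsilon\zeta\,(0,0,1)+\varepsilon^2\mathbf v,$$

where $\theta$ and $\zeta$ are taken from the table and $\mathbf v$ is a horizontal vector to be chosen.

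Consider a blue city $X$ at the corner $P$ and a white city $X'$ at the corner $P'$. Write $P=\mathbf n+p\mathbf u$ and $P'=\mathbf n-p'\mathbf u$, where $\mathbf n$ is the point at which the side touches the circle and $\mathbf u$ is a unit vector. The tangent lengths $p,p'\in\{\delta,1/\delta\}$ depend only on the respective corners. Expanding the square root gives

$$|X-X'|=p(1+\varepsilon\theta)+p'(1+\varepsilon\theta')+\varepsilon^2\left(\langle\mathbf v-\mathbf v',\mathbf u\rangle+\frac{(\theta-\theta')^2+(\zeta-\zeta')^2}{2(p+p')}\right)+O(\varepsilon^3).$$

The first two terms are row and column constants. The bracket equals

$$-\frac{\theta\theta'+\zeta\zeta'}{p+p'}+f(X,P')+f(X',P),$$

where $f(X,P')=\langle\mathbf v,\mathbf u\rangle+(\theta^2+\zeta^2)/(2(p+p'))$, and $f(X',P)$ is defined in the same way with $-\mathbf u$ in place of $\mathbf u$.

The two sides at a corner are not parallel. By solving two rational linear equations for $\mathbf v$, we can therefore prescribe both values of $f$ for each city. For a city of $O_g$, choose $0$ towards the opposite-coloured $O$-corner and $z_g^2$ towards the $E$-corner. For a city of $E_g$, choose $z_g^2$ and $\frac74z_g^2$, respectively.

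For cities with indices $g$ and $h$, the term $\theta\theta'/(p+p')$ equals $2z_gz_h$ on three sides and $8z_gz_h/\lambda^2$ on the side $(O,O)$. So the bracket agrees with $S'$ up to an error of at most $8\delta^2$.

Choose $\delta$ with $8\delta^2\le\eta/(32m)$. Then choose $\varepsilon$ so that the remainder is at most $\varepsilon^2\eta/(32m)$. The constant in $O(\varepsilon^3)$ is bounded by a fixed polynomial in $1/\delta$ and the largest of the values $|\theta|,|\zeta|,|\mathbf v|$. Hence polynomially many bits suffice for $\delta$ and $\varepsilon$. Clearing denominators gives integer points. ∎

## 3 Arbitrary sets of torn eyelets

Fix a damage $D$, and let $\ell$ be the lowest level that contains a torn city. A level $q$ is *tied* if levels $q-1$ and $q$ contain exactly one survivor each and these have different colours. A level $q\ge\ell$ is *loose* if it contains a survivor and is not tied.

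Let $m_p$ be the number of loose levels up to level $p$, and let $h_p$ be the number of survivors above level $p$. Put $M=m_k$ and

$$\Lambda=\Lambda(D)=\max_{0\le p\le k}\binom{h_p+m_p}{m_p}.$$

For a level $p$ with $m_p=\lfloor M/2\rfloor$ we have $h_p\ge m_p$. Hence

$$2^{\lfloor M/2\rfloor}\le\Lambda. \tag{2}$$

Our algorithm combines the usual tour-improvement technique, as applied to a single chain in [3], with the following theorem of Bodlaender, Cygan, Kratsch and Nederlof [2].

> Given a family $\mathcal A$ of weighted partitions of a set $U$, one can compute with $|\mathcal A|\,2^{O(|U|)}$ operations a subfamily of size at most $2^{|U|-1}$ that *represents* $\mathcal A$. This means that, for every partition $\sigma$ of $U$, both families have the same minimum weight among their members whose join with $\sigma$ is $\{U\}$.

**Theorem 3.1** *BTSP$(D)$ can be solved with $(k\Lambda)^{O(1)}$ arithmetic operations, with an absolute constant in the exponent.*

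*Proof.* Among the shortest tours, let $T$ maximize $\sum_{(i,j)\in T}ij$. It has the following property.

(∗) *Let $b_iw_j$ be a pivot between survivors. If $b_i$ has a tour neighbour above level $j$, then $w_j$ has a tour neighbour on or below level $i$. The same holds with the colours exchanged.*

To see this, orient $T$ so that $b_i$ is followed by $w_t$ with $t>j$, and let $b_s$ follow $w_j$. If $s>i$, then replacing $b_iw_t$ and $b_sw_j$ by $b_iw_j$ and $b_sw_t$ gives a tour. By (1) it is no longer than $T$, and the sum increases by $(s-i)(t-j)$. This is a contradiction.

Next, $T$ contains all pivots below level $\ell$. For $(1,1)$ this follows at once from (∗). Suppose that $T$ contains the pivots on levels $1,\dots,p$, where $p+1<\ell$. They form a path from $b_p$ to $w_p$. If the other neighbour of $b_p$ were above level $p+1$, then $w_{p+1}$ would have no neighbour on or below level $p$, contrary to (∗). So $b_pw_{p+1}\in T$, and likewise $b_{p+1}w_p\in T$.

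List the survivors by level as $x_1,\dots,x_\nu$. Let $\chi_i$ be the number of edges of $T$ that leave $\{x_1,\dots,x_i\}$. We claim that

$$\chi_i\le4m_p+2,\qquad\text{where $p$ is the level of $x_i$.} \tag{3}$$

Below level $\ell$ we have $\chi_i\le2$. Call a city a *valley* if both its tour neighbours come later in the list, and a *peak* if both come earlier. A valley raises $\chi$ by two, a peak lowers it by two, and other cities leave it unchanged.

If $x_i$ is a valley on a tied level, then (∗) for the pivot $x_{i-1}x_i$ shows that $x_{i-1}$ is a peak. So only the at most $2m_p$ cities on loose levels can cause a net increase, which proves (3).

We now use dynamic programming for $i=\nu-1,\dots,1$. At stage $i$ we store systems of disjoint alternating paths that cover $X_i=\{x_{i+1},\dots,x_\nu\}$, where single cities count as paths. The *deficit* of a city is two minus its degree. We keep only systems of total deficit at most $4m_p+2$, where $p$ is the level of $x_i$. By (3), the restriction of $T$ to $X_i$ qualifies.

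Since $|X_i|\le h_p+1$, the number of possible deficit vectors is at most

$$\binom{h_p+4m_p+3}{4m_p+2}\le O(k^3)\binom{h_p+m_p}{m_p}^4\le O(k^3\Lambda^4).$$

For a fixed deficit vector, let $U$ be the set of cities with positive deficit. A path system induces a partition of $U$, weighted by its length. Consider any set of edges that supplies the missing degrees and gives degree two to $x_1,\dots,x_i$, and that completes some system with this deficit vector to a tour. It completes another such system to a tour exactly when the partitions of $U$ induced by the system and by the edge set have join $\{U\}$. We may therefore retain only a representing subfamily.

Here $|U|\le4M+2$, so $2^{|U|}=\Lambda^{O(1)}$ up to a constant factor, by (2). To pass to the next stage, add $x_i$ with at most two edges in all ways that create no cycle. By induction, some stored system always completes the edges of $T$ that meet $\{x_1,\dots,x_i\}$ to a shortest tour. At the last stage we close the path through $x_1$. ∎

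For the converse we need a reduction to directed Hamiltonicity with few long backward arcs. The idea of testing a constraint by a directed cycle that must be entered from outside is due to Lampis, Kaouri and Mitsou [11]; see also [10].

**Lemma 3.2** *Let a 3-CNF formula have $n\ge1$ clauses, and let its variables be split into $\mu$ groups with at most $N$ truth assignments each. In time polynomial in $n,\mu,N$ one can construct a digraph that is Hamiltonian if and only if the formula is satisfiable, and that has the following form.*

- *It has $\mu+1$ hubs and at most $11(n+\mu)N$ ordinary vertices.*
- *The ordinary vertices form a list, divided into segments of at most $3N+1$ consecutive vertices.*
- *Every arc between ordinary vertices goes forward in the list, or one step backward within a segment.*

*Proof.* A *track* is a group together with a truth assignment to it. Each track has an initial vertex, followed by one vertex for each clause that it satisfies, in the order of the clauses. Consecutive vertices of a track are joined by an arc.

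The hubs are $s_0,\dots,s_\mu$, and $s_{\mu+1}=s_0$. For every track of group $i$, add an arc from $s_i$ to its first vertex and an arc from its last vertex to $s_{i+1}$.

A clause satisfied by $t\le3N$ tracks gets a cycle $y_t\to y_{t-1}\to\dots\to y_0\to y_t$. Let $v$ be the vertex for this clause on the $j$-th of these tracks, and let $v^-$ be its predecessor on the track. Add the arcs $v^-\to y_{j-1}$ and $y_j\to v$.

List the initial vertices first. Then, clause by clause, list $y_0,\dots,y_t$ followed by the track vertices for that clause. Let $v^1,\dots,v^r$ be all the track vertices in this order. Insert a new vertex $f_{j-1}$ just before each $v^j$, and a vertex $f_r$ at the end. Add the arcs

$$s_0\to f_0,\qquad f_{j-1}\to f_j,\qquad f_{j-1}\to v^j\to f_j,\qquad f_r\to s_1.$$

Each clause cycle is a segment, and all other segments are single vertices. Since $r\le(\mu+3n)N$, the digraph has the stated form.

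Given a satisfying assignment, go from $s_0$ to $s_1$ along $f_0,\dots,f_r$, collecting the vertices of all tracks that disagree with the assignment. Then traverse the $\mu$ remaining tracks. Visit each clause cycle from one track that satisfies it. This is a Hamiltonian cycle.

Conversely, take a Hamiltonian cycle. It uses $f_{j-1}\to v^j$ exactly when it avoids $f_{j-1}\to f_j$, and hence exactly when it uses $v^j\to f_j$. Call $v^j$ *active* if it uses neither of these two arcs at $v^j$. In the same way, the cycle uses $v^-\to y_{j-1}$ exactly when it uses $y_j\to v$.

It follows that the vertices of a track are either all active or all inactive. An initial vertex is active exactly when it is entered from its hub, so each group has exactly one active track. Every clause cycle must be entered, and this can only happen from an active track that satisfies the clause. ∎

**Theorem 3.3** *There are a constant $c>0$ and an algorithm, running in time polynomial in $k$, with the following property. Given any damage $D$ and any 3-CNF formula with $n\le c\log\Lambda(D)$ clauses, it computes a very old integer matrix and a threshold. The survivors have a tour within the threshold if and only if the formula is satisfiable.*

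*Proof.* We construct $F\subseteq H$ such that all pivots are covered, and such that a conforming tour exists exactly when the formula is satisfiable. This suffices. Indeed, give length $-1$ to $F$, length $0$ to $H\setminus F$ and length $1$ to all other cells. A tour then has length at most $-|F|$ exactly when it conforms, and Lemma 2.1 with $q=k$ makes the matrix very old.

*Step 1: a system of paths.* A level is *full* if both its cities survive. Going upwards, put $q$ into a set $Q$ whenever $q-1$ and $q$ are full levels above $\ell$ and $q-1\notin Q$.

Start with all pivots between survivors. For each $q\in Q$, delete the pivots between levels $q$ and $q+1$, and add $b_qw_q$. Call the result $F_0$.

All degrees in $F_0$ are at most two. A cycle would have to run up both chains from level 1 to a level in $Q$, which is impossible because level $\ell$ is not full. So $F_0$ is a system of paths covering the survivors.

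The cities on levels in $Q$ have degree two, and we shall never change their edges. The deleted pivots will therefore be covered by (β) or (γ).

A *foot* is a survivor on a level $\ge\ell$ that has no $F_0$-edge to the level below. Every foot is an end of its path. We claim that, for each loose level $q>\ell$, level $q$ or level $q-1$ contains a foot.

Suppose that level $q$ contains none. Then $q-1\notin Q$, and level $q-1$ is full because $q$ is not tied. If level $q-1$ contains no foot either, then level $q-2$ is full, lies above $\ell$, and is not in $Q$. But then $q-1\in Q$, a contradiction. Thus

$$\text{levels }1,\dots,p\text{ contain at least }(m_p-1)/2\text{ feet}. \tag{4}$$

*Step 2: encoding a digraph.* A *link* is a path with one blue end and one white end. In a path system covering the survivors, there are as many paths with two blue ends as with two white ends. (A single city counts as both ends of its path.) Joining these paths in pairs leaves only links.

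Suppose that the links correspond to the vertices of a digraph. Let $F$ consist of the edges of the links. Obtain $H$ by adding, for each arc $u\to v$, the edge from the white end of $u$ to the blue end of $v$. The conforming tours then correspond to the Hamiltonian cycles of the digraph.

*Step 3: the case $M\ge1500n$.* Lemma 3.2 with $\mu=n$ and $N=8$ gives a digraph on at most $177n+1$ vertices. By (4), the system $F_0$ has at least $(M-1)/4$ paths. It therefore yields at least $(M-1)/8\ge177n+1$ links. Concatenate links until their number equals the number of vertices, and apply Step 2. All pivots are covered.

*Step 4: parameters for the case $M<1500n$.* Let $p$ attain the maximum in the definition of $\Lambda$, and write $m=m_p$ and $h=h_p$.

If $m<100$, then $n=O(\log k)$. We decide the formula by exhaustive search and output the zero matrix with threshold $0$ or $-1$.

Otherwise, put $\mu=\lfloor m/15\rfloor\ge m/20$ and $\rho=e(h+m)/m$. Then $\log\Lambda\le m\log\rho$, and so

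$$m\le M<1500n\le1500\,c\,m\log\rho .$$

By choosing $c$ small, we ensure that $\rho$ exceeds any prescribed constant and that $n,M\le m\log\rho$. The number of tied levels above $p$ is then at least $h-2M\ge m\rho/4$.

Every maximal interval of tied levels is preceded by a loose level. So the tied levels above $p$ form at most $M$ intervals. Select the $\mu$ longest of them, or all if there are fewer. Their total size $L$ satisfies

$$L\ge\frac{\mu}{M}\cdot\frac{m\rho}{4}\ge\frac{m\rho}{80\log\rho}.$$

Split the at most $3n$ variables evenly into $\mu$ groups. For $c\le1/120$, each group has at most $N=2^{\lceil3n/\mu\rceil}\le2\sqrt\rho$ assignments. Thus $(n+\mu)N\le4m\sqrt\rho\log\rho$, and for large $\rho$ we get

$$L\ge32(n+\mu)N. \tag{5}$$

Take the digraph of Lemma 3.2 for these groups. By (5) it has $O(k)$ vertices.

*Step 5: placing the digraph.* The definitions are symmetric in the two colours. By (4), we may assume that levels $1,\dots,p$ contain at least $(m-1)/4\ge3\mu+2$ white feet. Mark these feet.

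A *domino* is an edge $w_{q-1}b_q$ of $F_0$ such that $q-2,\dots,q+1$ lie in one selected interval. There are at least $L/2-2\mu$ dominoes.

Assign the ordinary vertices, in list order, to consecutive dominoes from the bottom up. Move to the next interval whenever the next segment does not fit. This wastes at most $3N$ dominoes per interval, so by (5) all vertices are placed.

For each used domino $w_{q-1}b_q$, delete the pivots $b_{q-2}w_{q-1}$ and $b_qw_{q+1}$ from $F_0$. The used dominoes become links. Call a city $b_q$ *restricted* if the pivot $b_qw_{q+1}$ was deleted in this step. This pivot is covered by (β), provided that $b_q$ receives no neighbour above level $q+1$.

Outside the used dominoes, each selected interval contains at most one restricted city, and this city has degree one. One at a time, join each such city to a marked foot on a different path, and unmark that foot. The foot lies on or below level $p$, so the restriction is respected. At least $2\mu+2$ marks remain.

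Now turn all paths other than the used dominoes into links, as in Step 2. Whenever a path with two white ends has a marked end, keep a marked end free. A path carries at most two marks, so at least $\mu+1$ of the resulting links have a marked white end. Use $\mu+1$ of these as the hubs. Concatenate all surplus links onto the blue end of one hub, and encode the arcs as in Step 2.

It remains to check the restriction at the blue end $b_q$ of an ordinary vertex. An arc from a hub starts on or below level $p$. An arc from an earlier ordinary vertex starts below level $q$. A backward arc starts at the white end $w_{q+1}$ of the next domino. Hence all pivots are covered, and the proof is complete. ∎

Theorems 3.1 and 3.3 match under the exponential time hypothesis, which implies that 3-SAT with $n$ clauses cannot be solved in $2^{o(n)}$ time [9]. Let $D_1,D_2,\dots$ be any damages with $\log\Lambda(D_r)=\Theta(r)$, such that the shoe's list of torn and surviving cities for $D_r$ can be written down in $2^{o(r)}$ time. Under the hypothesis, no algorithm solves BTSP$(D_r)$ in time $\Lambda^{o(1)}$ times a polynomial in the input size.

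Three examples illustrate the classification.

1. *One torn pair.* At most one of the levels $\ell,\dots,k$ is not loose, so $2^{\lfloor(k-\ell)/2\rfloor}\le\Lambda\le4^{k-\ell+1}$. The problem is polynomial if both torn eyelets lie within $O(\log k)$ levels of the top. For fixed $\varepsilon>0$, it is NP-hard if one of them lies at least $k^\varepsilon$ levels below the top, wherever the other one is.
2. *One whole chain torn, with $k$ even.* Only level 1 is loose, and $\Lambda=k$. Half of the eyelets are gone, yet the problem is polynomial. This is the pyramidally solvable case of [3].
3. *An intermediate case.* In Example 2, let the chain $b_1w_2b_3\dots$ be the one that survives. Tear from it also $w_2,w_4,\dots,w_{2r}$ and $b_{k-1},b_{k-3},\dots,b_{k-2r+1}$, where $1\le r\le k/8$. Then $M=2r+1$ and $\Lambda=(k/r)^{\Theta(r)}$.

## 4 Conclusion

The solvability of very old shoes depends on their bottom pair of eyelets. Without this pair the BTSP is strongly NP-hard, and it is NP-hard even in Euclidean 3-space. For general damage, the difficulty is governed by $\Lambda$ rather than by the number of torn eyelets.

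The proof of Theorem 2.3 uses the third dimension and exponentially large coordinates. We do not know whether a very old shoe in the Euclidean plane can be laced optimally in polynomial time after losing one pair of eyelets.
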